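# PIECEWISE LINEAR DYNAMIC PROGRAMS WITH FEW CELLS: THE PARTIALLY OBSERVABLE CASE

Claude

*Autonomous unpublished manuscript*

**Abstract** Sawaki constructed ε-optimal piecewise linear costs and piecewise constant policies for a class of dynamic programs that includes finite discounted partially observable Markov decision processes. For such a process with $N$ states, concavity bounds the necessary number of cells by $O(\varepsilon^{-(N-1)/2})$. This paper lowers the exponent whenever an index $\lambda$, which combines discounting, the number of transition laws and the forgetting of the prior, is less than one. Stopping and replacement models with one operating action satisfy this condition at every discount factor.

Let $b\ge2$ bound the number of transition matrices of rank at least two, and put $\sigma=\log(1/\lambda)/\log b>0$. Every exponent above $(N-1)/(2+\sigma)$ is attained if $N=2$, and also if finitely many convex sets determine an optimal action and $\sigma\le 2/(2N-3)$. Examples, in which signals may depend on the transition, show that this exponent is best possible for cost functions. They also show that $(N-1)/2$ cannot be lowered when $N\ge3$ and $\lambda>1$. An algorithm attains the upper bounds in time polynomial in $1/\varepsilon$ for each fixed model.

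## 1. Introduction

Smallwood and Sondik [18], Sondik [19] and Sawaki [17] solve partially observable Markov decision processes by means of piecewise linear functions. Sawaki works with the monotone contractions of Denardo [6]. He proves that an ε-optimal cost and an ε-optimal policy can be constructed on finite polyhedral partitions, but he gives no bound on the number of cells. In this paper we strengthen his result for partially observable processes, which are his Models 2 and 3. We do not treat his whole abstract class.

Let $N$ be the number of states and $d=N-1$. A grid uses $O(\varepsilon^{-d})$ cells. Since the optimal cost is concave and Lipschitz, the theorems of Dudley [7] and Bronshtein and Ivanov [3] reduce this to $O(\varepsilon^{-d/2})$. To our knowledge this is the best previous bound, even for the replacement model with an arbitrary discount factor. Arya, da Fonseca and Mount [1] improve its constant for thin convex bodies, but not its exponent. More is known under special structure, such as finitely transient policies [19] or low rank [9]. Hsu, Lee and Rong [11] cover the beliefs reachable from one prior. Kara and Yüksel [12] and Kutay, Eryilmaz and Shroff [13] study the memory of controllers. Here, as in [17], the cost function must be accurate on the whole simplex. We show that the optimality equation forces an exponent below $d/2$ when an explicit index $\lambda$ is less than one. For $N\ge3$, no larger threshold is possible.

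Section 2 formulates the assumptions and proves the upper bounds. Section 3 presents four models. Models A and B are classes in which the assumptions can be checked, and Models C and D give the lower bounds. Section 4 develops an algorithm which constructs both a cost function and a policy. Section 5 contains numerical values of the exponent and the questions left open.

## 2. Piecewise Linear Costs with Few Cells

There are $N\ge2$ states, a finite action set $A$, a finite signal set $\Theta$, cost vectors $c^a\in R^N$ and a discount factor $\beta\in(0,1)$. The $(j,i)$ entry of the matrix $P^a(\theta)$ is the probability, under action $a$, of moving from $i$ to $j$ and emitting $\theta$. In [17] the signal depends only on the action and the new state, which is a special case.

Let $\Omega$ be the set of probability vectors in $R^N$. Functions on $\Omega$ carry the supremum norm and are extended to $R^N_+$ by positive homogeneity. Put
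$$(U_av)(x)=c^a\cdot x+\beta\sum_\theta v(P^a(\theta)x),\qquad U_*v=\min_aU_av .$$
For a policy $\delta:\Omega\to A$, put $(U_\delta v)(x)=(U_{\delta(x)}v)(x)$. The operators $U_\delta$ and $U_*$ are monotone contractions with coefficient $\beta$. Their fixed points are the cost $v^\delta$ of $\delta$ and the optimal cost $v^*$ [6]. The cost of a strategy based on past signals is linear in the prior, so
$$v^*(x)=\min_{\alpha\in\mathcal A}\alpha\cdot x \tag{1}$$
for a compact set $\mathcal A\subset[-R_0,R_0]^N$, where $R_0=\max_a\|c^a\|_\infty/(1-\beta)$.

As in [17], a *simple partition* is a finite partition of $\Omega$ into cells defined by finitely many strict or weak linear inequalities. A function is *piecewise (p.w.) linear* if it is linear on each cell of a simple partition; it need not be continuous. P.w. constant policies are defined in the same way. A function $y$ is ε-optimal if $\|y-v^*\|\le\varepsilon$, and a policy $\delta$ is ε-optimal if $v^\delta$ is. Let $n(\varepsilon)$ be the least number of cells of an ε-optimal p.w. linear function.

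For distances, boundaries and volumes we drop the last coordinate, so that $\Omega$ is a simplex in the closed unit ball of $R^d$. Linear functions then become affine. The open unit ball of $R^d$ is $B$. The letters $C,c$ denote positive constants which may depend on the model and its parameters, but not on the accuracy or the number of transitions.

The *kernel* of an action $a$ is the list of those $P^a(\theta)$ whose rank is at least two. Write each distinct kernel once, and join these lists into one list $M_1,M_2,\ldots$. Let $J(a)$ be the set of positions occupied by the kernel of $a$. Any two sets $J(a)$ are equal or disjoint. For a word $w=j_1\cdots j_t$ of length $|w|=t$, put
$$M_w=M_{j_t}\cdots M_{j_1},\qquad v_w(x)=\beta^tv^*(M_wx).$$
If a nonnegative matrix $P$ has rank at most one, then $v^*(Px)$ is linear on $R_+^N$. The optimality equation therefore gives linear functions $\ell_{w,a}$ with
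$$v_w=\min_{a\in A}\Big[\ell_{w,a}+\sum_{j\in J(a)}v_{wj}\Big],\qquad v_\emptyset=v^*. \tag{2}$$

For a nonnegative matrix $M$, let $\|M\|$ be its largest column sum, and let
$$Y(M)=\{Mx/\|Mx\|_1:\ x\in\Omega,\ Mx\ne0\}$$
be its set of posteriors. Put $\omega(M)=\|M\|\operatorname{diam}Y(M)$, with the diameter in the $\ell_1$ norm and $\omega(0)=0$.

**Assumption F (A.F.), with an integer $b\ge2$ and a number $\lambda>0$.** The list $M_1,M_2,\ldots$ has at most $b$ members, and
$$\beta^t\sum_{|w|=t}\omega(M_w)\le C\lambda^t\qquad(t=0,1,\ldots).$$

The sum of the entries of $\sum_{|w|=t}M_w=(\sum_jM_j)^t$ is at most $N\|\sum_jM_j\|^t$. Hence the inequality in (A.F.) holds whenever
$$\lambda\ge\beta\Big\|\sum_jM_j\Big\|. \tag{3}$$
The right side is at most $\beta$ times the number of distinct nonempty kernels.

**Assumption C (A.C.).** There are closed convex sets $Z_1,\ldots,Z_q\subset\Omega$ and a policy $\delta^*$ with $U_{\delta^*}v^*=v^*$, such that $\delta^*(x)$ depends only on which of the $Z_i$ contain $x$.

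For instance, (A.C.) holds if some optimal policy is p.w. constant. It is used only in part (iii) of Theorem 1. We begin with three lemmas.

**Lemma 1.** Suppose that (A.F.) holds. For each word $w$ there is a concave function $g_w$ on $R^d$ such that $v_w-g_w$ is affine on $\Omega$. The Lipschitz constants of the $g_w$ with $|w|=t$ have sum at most $C\lambda^t$.

**Proof.** If $M_w=0$, take $g_w=0$. Otherwise let $\mathcal A_w$ consist of the vectors that attain the minimum in (1) somewhere in $Y(M_w)$. Let $\alpha,\alpha'\in\mathcal A_w$, with $\alpha$ minimizing at $y\in Y(M_w)$. For every $y'\in Y(M_w)$,
$$(\alpha-\alpha')\cdot y'\le(\alpha-\alpha')\cdot(y'-y)\le2R_0\operatorname{diam}Y(M_w).$$
By symmetry, $|(\alpha-\alpha')\cdot M_wx|\le2R_0\,\omega(M_w)$ on $\Omega$. This affine function of $x\in R^d$ therefore has Lipschitz constant at most $C\omega(M_w)$. Fix $\alpha'$ and take
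$$g_w(x)=\beta^{|w|}\inf_{\alpha\in\mathcal A_w}(\alpha-\alpha')\cdot M_wx.\qquad∎$$

The *curvature* of a concave function along a segment is the nonnegative measure given by minus its second derivative with respect to arc length.

**Lemma 2.** Suppose that (A.F.) holds. For every $t$, every segment in $\Omega$ contains at most $Cb^t$ points, including its ends, outside which the curvature of $v^*$ has mass at most $C\lambda^t$. The constants do not depend on the segment.

**Proof.** Parametrize the segment by arc length and omit its right end. Say that a concave function has *type* $(K,V)$ if its right derivative takes values in at most $K$ closed intervals of total length at most $V$. We may merge overlapping intervals. The right derivative is monotone, so the segment then splits into at most $K$ subintervals on which its oscillations have sum at most $V$.

Let $f_1,f_2$ have types $(K_1,V_1)$ and $(K_2,V_2)$. At each point, the right derivative of $\min(f_1,f_2)$ is that of $f_1$ or of $f_2$. Thus the minimum has type $(K_1+K_2,V_1+V_2)$. The sum has the same type. Indeed, the common refinement of the two splittings has at most $K_1+K_2-1$ members. By monotonicity, the oscillations of the derivative of $f_i$ on these members still have sum at most $V_i$.

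In (2), group together the actions with the same $J(a)$. Each $v_{wj}$ then occurs once. So if the $v_{wj}$ have types $(K_j,V_j)$, then $v_w$ has type $(|A|+\sum_jK_j,\sum_jV_j)$. By Lemma 1, the $v_w$ with $|w|=t$ have types $(1,V_w)$ with $\sum_w V_w\le C\lambda^t$. Backward induction shows that $v^*$ has type $((|A|+1)b^t,C\lambda^t)$. Take the ends of the corresponding subintervals. ∎

The next lemma is a local variant of the area-sensitive bound of [1], and its Cauchy–Schwarz step follows their discussion of smooth bodies. We smooth by a log-Laplace transform, whose self-concordance is the observation of Bubeck and Eldan [4]. Two known facts are used.

(a) A real random variable $\zeta$ with a log-concave density satisfies $|E(\zeta-E\zeta)^3|\le2(\operatorname{Var}\zeta)^{3/2}$ [4, Lemma 2].

(b) Let $\Psi$ be smooth on $R^d$ with positive definite Hessian, and write $\|h\|_x^2=D^2\Psi(x)[h,h]$. Suppose that $|D^3\Psi(x)[h,h,h]|\le2\|h\|_x^3$ for all $x,h$. If $r=\|y-x\|_x<1$, then $(1-r)\|h\|_x\le\|h\|_y\le(1-r)^{-1}\|h\|_x$ for all $h$ [16, Theorem 2.1.1].

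**Lemma 3.** Let $f$ be concave and $L$-Lipschitz on $R^d$, let $X\subset\Omega$, and let $0<\rho\le1$. Then $X$ is covered by at most
$$C\operatorname{vol}(X+\rho B)^{1/2}\rho^{-d} \tag{4}$$
ellipsoids. Each ellipsoid $E$ has its center $z$ in $X$, lies in $z+\rho B$, and satisfies
$$2f(z)-f(y)-f(2z-y)\le CL\rho^2\log(2/\rho)\qquad(y\in E). \tag{5}$$
Here $C$ depends only on $d$.

**Proof.** We may assume $L=1$ and $f(0)=0$. Put $\eta=\rho^2$ and $\varphi(x)=|x|^2/2-f(x)$. Let $\varphi^*$ be the convex conjugate of $\varphi$, and define
$$\Psi(x)=\log\int_{R^d}e^{(p\cdot x-\varphi^*(p))/\eta}\,dp+\frac{|x|^2}{2\eta}.$$
If $p_0$ is a subgradient of $\varphi$ at $x$, then
$$p_0\cdot h+|h|^2/2\le\varphi(x+h)-\varphi(x)\le x\cdot h+|h|+|h|^2/2 .$$
Consequently $\psi_x(p)=\varphi^*(p)-p\cdot x+\varphi(x)$ satisfies
$$\tfrac12(|p-x|-1)_+^2\le\psi_x(p)\le\tfrac12|p-p_0|^2 .$$
Thus $\Psi$ is finite and smooth, and $(2\pi\eta)^{d/2}\le\int e^{-\psi_x/\eta}dp\le C$. It follows that
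$$\big|\eta\Psi(x)+f(x)-|x|^2\big|\le C\eta\log(2/\rho)\qquad(x\in R^d). \tag{6}$$

Give $p$ the log-concave density proportional to $e^{-\psi_x/\eta}$, and put $\zeta=p\cdot h/\eta$ for $h\ne0$. Then $\zeta$ is log-concave, and
$$\|h\|_x^2=\operatorname{Var}\zeta+|h|^2/\eta,\qquad D^3\Psi(x)[h,h,h]=E(\zeta-E\zeta)^3 .$$
By (a), fact (b) applies. Also, the ellipsoid $E_z(r)=\{y:\|y-z\|_z\le r\}$ lies in $z+\rho B$ for $r<1$.

By (6), the convex function $\eta\Psi$ is bounded by $C$ on $3B$, so $|\nabla\Psi|\le C/\eta$ on $2B$. Since $\nabla\Psi$ is injective, a change of variables gives $\int_{2B}\det D^2\Psi\le C\eta^{-d}$. By the Cauchy–Schwarz inequality, the integral of $(\det D^2\Psi)^{1/2}$ over $X+\rho B$ is at most (4). By (b), its integral over any $E_z(1/8)$ is at least $(7/64)^d\operatorname{vol}B$. Hence the size of any disjoint family of sets $E_z(1/8)$ with $z\in X$ is bounded as in (4).

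Choose such a family of largest size. For $x\in X$, the set $E_x(1/8)$ meets a member $E_z(1/8)$. Applying (b) twice through a common point gives
$$\|x-z\|_z\le\tfrac18\big(1+(8/7)^2\big)<\tfrac12 .$$
So the ellipsoids $E_z(1/2)$ cover $X$. On each of them $D^2\Psi\le4D^2\Psi(z)$, whence $\Psi(y)+\Psi(2z-y)-2\Psi(z)\le1$. Now (6) gives (5). ∎

Say that an affine function $\ell$ *serves* $x$ *within* $e$ if $\ell\ge v^*$ on $\Omega$ and $\ell(x)\le v^*(x)+e$. If $k$ functions together serve all points of $\Omega$ within $e$, then their minimum shows that $n(e)\le k$.

**Corollary 1.** In Lemma 3, suppose that for every $z\in X$ there is a function $h$ such that $h$ and $f-h$ are concave on $R^d$, and $v^*-h$ is affine on $\Omega\cap(z+\rho B)$. Then $X$ is served within $CL\rho^2\log(2/\rho)$ by a family whose size is at most (4).

**Proof.** Consider an ellipsoid $E$ with center $z$. Let $\ell_0$ be an affine majorant of $h$ with $\ell_0(z)=h(z)$. For $y\in E$,
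$$0\le\ell_0(y)-h(y)\le2h(z)-h(y)-h(2z-y)\le2f(z)-f(y)-f(2z-y).$$
Add to $\ell_0$ the affine function that agrees with $v^*-h$ near $z$, and call the result $\ell$. On $\Omega$, the convex function $\ell-v^*$ has a local minimum zero at $z$, so it is nonnegative. By (5), $\ell$ serves $E\cap\Omega$ within the stated error. ∎

**Theorem 1.** Suppose that (A.F.) holds with $\lambda<1$, and put $\sigma=\log(1/\lambda)/\log b$. Then $n(\varepsilon)=O(\varepsilon^{-\gamma})$ for every $\gamma>\gamma_0$, where $\gamma_0<d/2$ may be chosen as follows.

(i) In all cases,
$$\gamma_0=\frac d2\Big(1-\frac{\sigma}{2N+(2N-1)\sigma}\Big).$$

(ii) If $N=2$, then $\gamma_0=1/(2+\sigma)$.

(iii) If (A.C.) holds, then
$$\gamma_0=\max\Big\{\frac d{2+\sigma},\ \frac d2-\frac14\Big\}.$$
In particular, $\gamma_0=d/(2+\sigma)$ when $\sigma\le2/(2N-3)$.

**Proof.** Since $n$ is monotone, it suffices to prove
$$n\big(C\eta\log(2/\eta)\big)\le C\eta^{-\gamma_0}\log(2/\eta)$$
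along a geometric sequence of values $\eta\to0$.

(i) Fix $t$ and numbers $\eta>0$ and $\rho$ with $2\sqrt{d\eta}\le\rho\le1$. Let $e_1,\ldots,e_d$ be the coordinate vectors. Call $x$ *good* if, for every $i$, both points $x\pm\rho e_i$ lie in $\Omega$ and
$$\Delta_i(x)=2v^*(x)-v^*(x+\rho e_i)-v^*(x-\rho e_i)\le\eta .$$

Apply Lemma 2 to a chord of $\Omega$ parallel to $e_i$. The points within $\rho$ of the exceptional points occupy length at most $Cb^t\rho$. At any other position $s$,
$$\Delta_i=\int(\rho-|s'-s|)_+\,d\mu(s'),$$
where $\mu$ is the curvature outside the exceptional points. The integral of this expression over $s$ is at most $C\lambda^t\rho^2$. By Markov's inequality and Fubini's theorem, the points of $\Omega$ that are not good have volume at most
$$C\big(b^t\rho+\lambda^t\rho^2/\eta\big). \tag{7}$$
Enlarging $\Omega$ to $\Omega+\rho B$ adds volume at most $C\rho$, so (7) also holds for the larger set.

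A supporting affine function of $v^*$ at a good point $x$ serves the points $x\pm\rho e_i$ within $\eta$. It therefore serves their convex hull, which contains the ball about $x$ of radius $2r$, where $r=\rho/(2\sqrt d)$. Take a maximal $r$-separated set of good points. Its supporting functions number at most $C\rho^{-d}$, and they serve every point within $r$ of a good point.

Let $X$ be the rest of $\Omega$. Since $\sqrt\eta\le r$, the set $X+\sqrt\eta B$ contains no good point. Apply Corollary 1 with $f=h=g_\emptyset$ and radius $\sqrt\eta$. Together with (7), this yields
$$n\big(C\eta\log(2/\eta)\big)\le C\rho^{-d}+C\big(b^t\rho+\lambda^t\rho^2/\eta\big)^{1/2}\eta^{-d/2}.$$
Now choose
$$S=b^{\sigma t/(2N)},\qquad\rho=b^{-t}S^{-2d},\qquad\sqrt\eta=\rho/S .$$
This choice is admissible for large $t$. Both terms in the last parentheses equal $S^{-2d}$, so the bound is $C\rho^{-d}$. Finally,
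$$\frac{\log\rho^{-d}}{\log\eta^{-1}}=\frac d2\cdot\frac{2N+2d\sigma}{2N+(2d+1)\sigma}=\gamma_0 .$$

(ii) Apply Lemma 2 to the interval $\Omega$. Add $b^t$ equally spaced points and $b^t$ quantiles of the remaining curvature. This leaves at most $Cb^t$ open gaps, each of length at most $b^{-t}$ and curvature mass at most $C\lambda^tb^{-t}$. A supporting line at the midpoint of a gap serves its closure within $C\lambda^tb^{-2t}$. Hence $n(Cb^{-(2+\sigma)t})\le Cb^t$.

(iii) Let $Z_{w,i}$ be the set of $x\in\Omega$ such that $M_wx$ belongs to the closed cone generated by $Z_i$. This set is compact and convex. Put $F_0=\emptyset$ and, for $t\ge1$,
$$F_t=\partial\Omega\ \cup\bigcup_{|w|<t}\ \bigcup_{i=1}^q\partial Z_{w,i}.$$
Every compact convex $Z\subset\Omega$ satisfies $\operatorname{vol}(\partial Z+rB)\le Cr$ for $r\le2$, with $C$ depending only on $d$. Therefore
$$\operatorname{vol}(F_t+rB)\le Cb^tr\qquad(0<r\le2). \tag{8}$$

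Suppose that $t\ge1$ and that a ball $D$ centered in $\Omega$ misses $F_t$. Then $D$ is interior to $\Omega$, and each $Z_{w,i}$ with $|w|<t$ either contains $D$ or misses it. Also $M_wx\ne0$ on $D$ unless $M_w=0$. By (A.C.), for each such $w$ a single action attains the minimum in (2) throughout $D$. Expanding (2) from the empty word, we find a set $W$ of words of length $t$ such that
$$v^*-\sum_{w\in W}g_w\quad\text{is affine on }D\cap\Omega. \tag{9}$$
For $t=0$, (9) holds for every ball, with $W$ consisting of the empty word.

Let $0<\eta<1$ and $\rho_t=(\eta/\lambda^t)^{1/2}$. Let $m$ be the largest integer with $b^m\rho_m\le1$. Then
$$b^m\le\eta^{-1/(2+\sigma)},\qquad b^m\rho_m>\sqrt\lambda/b,\qquad\sqrt\eta\le\rho_t\le1\quad(0\le t\le m). \tag{10}$$
Put $x\in\Omega$ in $X_t$ if $t$ is the largest index in $\{0,\ldots,m\}$ for which $x+\rho_tB$ misses $F_t$. The sets $X_0,\ldots,X_m$ partition $\Omega$.

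If $t<m$, then $X_t+\rho_tB\subset F_{t+1}+2\rho_{t+1}B$. Thus (8) gives
$$\operatorname{vol}(X_t+\rho_tB)\le Cb^t\rho_t .$$
By (10), this also holds for $t=m$.

Apply Corollary 1 to $X_t$ with radius $\rho_t$. Take $f=\sum_{|w|=t}g_w$, and take for $h$ the partial sum in (9). By Lemma 1 we may use $L=C\lambda^t$, so that $L\rho_t^2=C\eta$. Summing over $t$ gives
$$n\big(C\eta\log(2/\eta)\big)\le C\sum_{t=0}^m(b^t\rho_t)^{1/2}\rho_t^{-d}.$$
The summands form a geometric progression with at most $C\log(2/\eta)$ terms. The first is $\eta^{-(d/2-1/4)}$. By (10), the last is at most $Cb^{md}\le C\eta^{-d/(2+\sigma)}$. This proves (iii). ∎

## 3. Examples

**Model A. Stopping, replacement and estimation**

Say that a model has *one kernel* if all its nonempty kernels coincide. The machine replacement model of [17] is an example. Replacement makes the next state and signal independent of the old state, so its matrices have rank at most one. The same is true of an action that stops the process. Sequential testing and change detection with one sampling action therefore have one kernel. So do models in which the actions affect only the costs.

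By (3), such a model satisfies (A.F.) with $\lambda=\beta$ and $b=\max(2,|\Theta|)$. It also satisfies (A.C.), by the familiar convexity of stopping regions (see Lovejoy [14]). To check this, write $\ell_a=\ell_{\emptyset,a}$ and define
$$Z_a=\{\ell_a\le v^*\}\quad\text{if }J(a)=\emptyset,$$
$$Z_a=\{\ell_a\le\ell_{a'}\text{ for all }a'\text{ with }J(a')\ne\emptyset\}\quad\text{if }J(a)\ne\emptyset .$$
These sets are closed and convex. At $x$, choose the first action of the former kind whose set contains $x$. If there is none, choose the first such action of the latter kind. By (2), this rule is optimal. Theorem 1 now gives the following.

**Corollary 2.** Every model with one kernel satisfies $n(\varepsilon)=O(\varepsilon^{-\gamma})$ for some $\gamma<d/2$. Let $b=\max(2,|\Theta|)$. If $N=2$ or $\beta\ge b^{-2/(2N-3)}$, one may take any
$$\gamma>\frac{(N-1)\log b}{2\log b+\log(1/\beta)} .$$

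**Model B. Positive matrices**

Suppose that every $M_j$ has positive entries. Birkhoff [2] shows that $M_j$ maps the positive cone into a set of finite diameter in Hilbert's projective metric. It contracts that metric by the factor
$$\tau_j=\frac{1-\sqrt{\phi_j}}{1+\sqrt{\phi_j}},\qquad\phi_j=\min_{i,i',k,k'}\frac{(M_j)_{ik}(M_j)_{i'k'}}{(M_j)_{ik'}(M_j)_{i'k}} .$$
Hence $\omega(M_w)\le C\tau_{j_1}\cdots\tau_{j_t}\|M_w\|$. The argument for (3) then gives (A.F.) with $\lambda=\beta\|\sum_j\tau_jM_j\|$. Thus Theorem 1(i) also covers models with many kernels and $\beta$ near one, provided that $\|\sum_j\tau_jM_j\|\le1$.

**Model C. An estimation problem which needs many cells**

The following construction uses Garsia's separation argument for sums of powers of an algebraic integer [10].

**Theorem 2.** Let $N\ge2$, $b\ge2$, $0<\lambda<1$ and $\gamma<d/(2+\sigma)$, with $\sigma$ as in Theorem 1. There is a model with $N$ states, one kernel, $b$ signals and $\beta=\lambda$ such that $n(\varepsilon)\ge c\varepsilon^{-\gamma}$ for all small $\varepsilon$.

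**Proof.** Choose a prime $k$ with $2^k>b$ and $(1-1/k)d/(2+\sigma)\ge\gamma$. Put $r=b^{-1/k}$ and $u=(1-r)/(db)$. The maps
$$T_\theta x=rx+u\theta(1,\ldots,1),\qquad\theta=0,\ldots,b-1,$$
send $\Omega\subset R^d$ into itself. Each is therefore given by an $N\times N$ column-stochastic matrix. For every action, let $P^a(\theta)$ be that matrix divided by $b$.

The actions are the vectors $a\in\{-1,1\}^d$, with costs $\sum_{i\le d}a_i(x_i-ub/2)$. They do not affect the transitions, so $v^*(x)=\sum_{i\le d}h(x_i)$, where
$$h(s)=-\sum_{t\ge0}(\beta/b)^t\sum_{\theta_0,\ldots,\theta_{t-1}}\Big|r^ts+u\sum_{j<t}\theta_jr^j-\frac{ub}2\Big| .$$

Consider the terms with $t=kl$, where $l\ge1$. Grouping the indices modulo $k$ gives
$$\sum_{j<t}\theta_jr^j=b^{1-l}\sum_{i<k}\nu_ir^i,$$
where $\nu_0,\ldots,\nu_{k-1}$ range independently over $\{0,\ldots,b^l-1\}$. The corresponding term of $h$ is $-\mu|s-s_\nu|$, with
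$$\mu=(\beta/b)^tb^{-l},\qquad s_\nu=ub\Big(\frac{b^l}2-\sum_{i<k}\nu_ir^i\Big).$$
Choose integers $\nu_1,\ldots,\nu_{k-1}$ freely in $[0,b^l/(2k)]$, and take $\nu_0=\lfloor b^l/2-\sum_{i\ge1}\nu_ir^i\rfloor$. Then $s_\nu\in[0,1/d]$. This gives at least $cQ$ choices, where $Q=b^{l(k-1)}$.

Next we separate these points. Since $b$ is not a $k$-th power, $1/r$ is an algebraic integer of degree $k$. For $\nu\ne\nu'$, the number
$$\sum_{i<k}(\nu_i-\nu_i')(1/r)^{k-1-i}$$
is thus a nonzero algebraic integer. Its conjugates have modulus at most $kb^{l+1}$, and its norm has modulus at least one. Hence its own modulus is at least $(kb^{l+1})^{1-k}$. The chosen points $s_\nu$ are therefore at least $\Delta=c/Q$ apart.

Take the midpoints between consecutive chosen points, and form their $d$-fold product. This is a grid in $\Omega$ with at least $cQ^d$ points when $l$ is large. Two grid points have, in some coordinate $i$, a point $s_\nu$ between them at distance at least $\Delta/2$ from both. Along the segment joining them, $-\mu|x_i-s_\nu|$ exceeds its chord by at least $\mu\Delta/2$ somewhere. All other terms of $v^*$ are concave, so the same holds for $v^*$.

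On a convex cell where $v^*$ is within $\varepsilon$ of an affine function, this excess is at most $2\varepsilon$. So the grid points lie in different cells when
$$\varepsilon<\mu\Delta/4=cb^{-(2+\sigma)t}.$$
For such $\varepsilon$ we have $n(\varepsilon)\ge cb^{d(1-1/k)t}$. Letting $l$ vary proves the theorem. ∎

By Model A, this example satisfies both assumptions. Hence the exponent $d/(2+\sigma)$ in Theorem 1(ii), (iii) and Corollary 2 is best possible in each class where it is asserted. In Theorem 1(i), the saving $d/2-\gamma_0$ is within a factor $2N-1$ of the best possible saving.

**Model D. A process with a locally quadratic optimal cost**

This construction uses the classical fact that a parabolic arc is the union of two affine copies of itself.

**Theorem 3.** Let $N\ge3$ and $\lambda>1$. There is a model with $N$ states, three actions and $\beta=1/2$ which satisfies (A.F.) with $b=N+1$ and this $\lambda$, and for which $n(\varepsilon)\ge c\varepsilon^{-d/2}$ for all small $\varepsilon$.

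**Proof.** Write $s=x_N$ and $z=x_1-x_2$. The actions are $-1,0,1$.

An action $a=\pm1$ costs $s/4-az$ and always emits the same signal. It leaves every state other than $N$ fixed. State $N$ stays fixed with probability $1/2$. Otherwise it moves to state 2 if $a=1$, and to state 1 if $a=-1$. Thus $(s,z)$ becomes $(s/2,\,z-as/2)$. Define
$$h(x)=\min_{|\tau|\le1}(\tau^2s-2\tau z).$$
Substitution gives
$$(U_ah)(x)=\min_{|\tau|\le1}\Big[\Big(\frac{\tau+a}2\Big)^2s-2\Big(\frac{\tau+a}2\Big)z\Big],$$
so $\min(U_{-1}h,U_1h)=h$.

Fix $0<\pi<1/d$ with $1+d\pi/2\le\lambda$. Action 0 costs $3-4s$. Independently of the state, it emits each signal $\theta=1,\ldots,d$ with probability $\pi$, and signal 0 otherwise. On signal 0 the new state is 1 or 2 with equal probabilities. On signal $\theta\ge1$ the new state is $N$ with probability $1/2$. Failing this, it is 1 if the old state is $\theta$, and it is 1 or 2 with equal probabilities if not.

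For $\theta\ge1$, the vector $P^0(\theta)x$ has $(s,z)=(\pi/2,\pi x_\theta/2)$. For $\theta=0$ it has $(s,z)=(0,0)$. Hence
$$(U_0h)(x)=3-4s-\frac\pi4\sum_{i=1}^dx_i^2 .$$
Put $y=\min(h,U_0h)$. Since $-2(1-s)\le h\le0$, we have $y=h$ for $s\le1/2$ and $y=U_0h$ for $s\ge5/6$. Every posterior, under every action, has $s\le1/2$. Thus $U_*y=U_*h=y$, and $v^*=y$.

For $x,x'$ in the region $s\ge5/6$, the function $v^*$ exceeds its chord at their midpoint by $\pi|x-x'|^2/16$. Each cell of an ε-optimal function therefore meets this region in a set of diameter at most $(32\varepsilon/\pi)^{1/2}$. Comparing volumes gives $n(\varepsilon)\ge c\varepsilon^{-d/2}$.

Finally, there are $d+2$ matrices of rank at least two, and their sum has column sums $2+d\pi$. So (3) gives (A.F.). ∎

## 4. Algorithm and Its Number of Cells

We now construct a cost function and a policy with the exponents of Theorem 1. The algorithm is the successive approximation case of [17] with a pruning step added. It does not need to know $\lambda$ or the sets $Z_i$. Pruning by set covering follows the approach of Mitchell and Suri [15] to polytope approximation. For the selection of few vectors in partially observable problems, see also [8].

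For a finite set $\Gamma\subset R^N$, write $[\Gamma](x)=\min_{\alpha\in\Gamma}\alpha\cdot x$. As in [18], let $H\Gamma$ consist of the vectors
$$c^a+\beta\sum_\theta P^a(\theta)^{T}\alpha_\theta\qquad(a\in A,\ \alpha_\theta\in\Gamma),$$
each labelled with an action that produces it. Then $[H\Gamma]=U_*[\Gamma]$ and $|H\Gamma|\le|A|\,|\Gamma|^{|\Theta|}$.

To *prune* $\Gamma$ with tolerance $\eta$, form the polyhedra
$$D_\alpha=\{x\in\Omega:\ (\alpha-\alpha')\cdot x\le\eta\text{ for all }\alpha'\in\Gamma\},\qquad\alpha\in\Gamma .$$
They cover $\Omega$. The inequalities defining them divide $\Omega$ into $O(|\Gamma|^{2d})$ classes, according to which inequalities hold. Repeatedly select an $\alpha$ whose polyhedron contains the most uncovered classes, until all classes are covered. The selected set $\Gamma'$ satisfies $[\Gamma]\le[\Gamma']\le[\Gamma]+\eta$. For fixed $d$, the work is polynomial in $|\Gamma|$.

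**Algorithm**

Put $\xi=(1-\beta)\varepsilon/2$, $e=\xi/(4N)$ and $\eta=(1-\beta)e/2$. Start with $\Gamma_0=\{0\}$ and $k=0$.

(i) While $\beta^kR_0>e/2$, prune $H\Gamma_k$ with tolerance $\eta$, call the result $\Gamma_{k+1}$, and increase $k$ by one.

(ii) Prune $H\Gamma_k$ with tolerance $\xi$, and call the result $\Gamma'$.

(iii) Order $\Gamma'$, and partition $\Omega$ according to the first vector that attains $[\Gamma'](x)$. Return $[\Gamma']$ and the policy $\delta$ which uses the label of that vector.

**Lemma 4.** If $[\Gamma]$ is within $\eta/(2N)$ of a p.w. linear function with $K$ cells, then pruning with tolerance $\eta$ leaves at most $CK\log(2|\Gamma|)$ vectors.

**Proof.** Put $e'=\eta/(2N)$. The closures of the cells with nonempty interior cover $\Omega$. Let $E$ be one of these closures and $z$ its centroid. Let $\alpha$ attain $[\Gamma](z)$.

The function $\alpha\cdot x-[\Gamma](x)$ is nonnegative, vanishes at $z$, and is within $e'$ of an affine function $\ell$ on $E$. Thus $\ell\ge-e'$ on $E$ and $\ell(z)\le e'$. For $x\in E$, Minkowski's centroid theorem states that $x'=z-(x-z)/d$ belongs to $E$. Hence
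$$\ell(x)=(d+1)\ell(z)-d\,\ell(x')\le(2d+1)e'.$$
So $\alpha\cdot x-[\Gamma](x)\le2Ne'=\eta$, that is, $E\subset D_\alpha$.

There is therefore a cover by at most $K$ of the polyhedra. A greedy cover of $M$ elements has at most $1+\log M$ times the minimum size [5]. This proves the lemma. ∎

**Theorem 4.** For every model of Section 2 and all small $\varepsilon$, the algorithm returns an ε-optimal p.w. linear cost and an ε-optimal p.w. constant policy. Their common partition has at most
$$C\,n\Big(\frac{(1-\beta)\varepsilon}{8N}\Big)\log\frac1\varepsilon$$
cells. For a fixed model, the number of arithmetic operations and comparisons is polynomial in $1/\varepsilon$.

**Proof.** By induction, all the vectors lie in $[-R_0,R_0]^N$. The functions $[H\Gamma_k]$ therefore have a common Lipschitz constant. A grid with $O(\eta^{-d})$ cells approximates each of them within $\eta/(2N)$. Lemma 4 gives
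$$|\Gamma_{k+1}|\le C\eta^{-d}\log\big(2|A|\,|\Gamma_k|^{|\Theta|}\big).$$
For small $\eta$, induction yields $|\Gamma_k|\le\eta^{-d-1}$. There are $O(\log(1/\varepsilon))$ iterations, so the work is polynomial.

Let $y=[\Gamma_k]$ at the end of step (i). By contraction,
$$\|y-v^*\|\le\beta^kR_0+\eta/(1-\beta)\le e .$$
Thus $U_*y$ is within $e$ of $v^*$, and so within $2e=\xi/(2N)$ of a p.w. linear function with $n(e)$ cells. Lemma 4, with tolerance $\xi$, gives the stated bound on $|\Gamma'|$. Also $\|[\Gamma']-v^*\|\le\xi+e\le\varepsilon$.

A vector $\alpha\in H\Gamma_k$ with label $a$ satisfies $(U_ay)(x)\le\alpha\cdot x$. Hence
$$U_\delta y\le[\Gamma']\le v^*+\xi+e,$$
and so $v^*\le U_\delta v^*\le v^*+\xi+2e$. By contraction once more,
$$\|v^\delta-v^*\|\le(\xi+2e)/(1-\beta)\le\varepsilon.\qquad∎$$

**Corollary 3.** Under the hypotheses of any part of Theorem 1, the algorithm returns an ε-optimal cost and an ε-optimal policy with $O(\varepsilon^{-\gamma})$ cells, for every $\gamma$ above the corresponding $\gamma_0$.

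## 5. Numerical Values and Conclusion

Table I compares the exponents for models with one kernel and two signals. Each row satisfies the condition of Corollary 2, so by Theorem 2 its last entry is best possible for that class.

TABLE I

| States $N$ | $\beta$ | Grid, $d$ | Concavity, $d/2$ | Corollary 2 (rounded) |
|---|---|---|---|---|
| 2 | 0.8 | 1 | 0.5 | 0.431 |
| 3 | 0.8 | 2 | 1.0 | 0.861 |
| 4 | 0.8 | 3 | 1.5 | 1.292 |
| 6 | 0.9 | 5 | 2.5 | 2.323 |

The numerical example of [17] has two kernels and $\beta=0.8$, so (3) gives only $\lambda=1.6$. Its matrices are positive, however, with Birkhoff coefficients about 0.325 and 0.101 for the two actions. Model B gives $b=4$ and $\lambda\approx0.341$. By Theorem 1(ii) and Theorem 4, $O(\varepsilon^{-0.361})$ cells suffice for those transition data, whatever the cost vectors.

We have shown that $\lambda<1$ always saves a power of $\varepsilon$ over the bound given by concavity, and that for $N\ge3$ no condition $\lambda<\lambda_0$ with $\lambda_0>1$ does so. The optimal exponent is determined for $N=2$ and $\lambda<1$, and for all $N$ under (A.C.) when $0<\sigma\le2/(2N-3)$. We have not determined it in the remaining cases with $\lambda<1$, at $\lambda=1$, or for $N=2$ with $\lambda>1$. The lower bounds use signals that depend on the transition, and they concern cost functions. A policy alone may need fewer cells.
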